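\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Res}{\mathrm{Res}}
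\newcommand{\St}{\mathrm{St}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\dkl}{D_{KL}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Well-Conditioned Invertible Neural Architectures Can Be Pseudorandom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for invertible neural networks (INNs) and normalizing flows (NFs) trained against a critic rest on two hypotheses: the model is bi-Lipschitz, and the critic class is rich enough to notice a wrong model. It is natural to hope that the first hypothesis makes the second cheap. We prove that it does not, even when the bi-Lipschitz constant is independent of the dimension.

For every $\eps>0$ and all large $d$, we construct a homeomorphism of $\R^d$ that collapses the standard Gaussian to within $\eps\sqrt d$ of $e^{\eps d}$ points. It consists of a number of invertible residual blocks that depends only on $\eps$. Its output is at Wasserstein distance at least $(\sqrt2-\eps)\sqrt d$ from the Gaussian, nearly the cost of an independent coupling. Yet all its marginals of dimension up to $cd^{1/3}$ are Gaussian up to an error $\exp(-cd^{1/3})$, and after a random rotation it deceives any given bounded kernel to comparable accuracy.

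Consequently, the variational loss of an INN can be superpolynomially small while its posterior is macroscopically wrong. Moreover, any statistical query algorithm needs $\exp(\Omega(d^{1/3}))$ queries or precision to improve appreciably on a trivial estimate, although $O(d)$ samples suffice statistically. No cryptographic assumption is used.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Invertible neural networks (INNs) solve an inverse problem by learning one bijection that represents both the forward process and a posterior sampler \citep{ardizzone}. Given samples of an unknown $X$ and its observation $Y$, one fits a homeomorphism $T=(T_\yy,T_\zz)$ so that $T_\yy(X)\approx Y$, and so that $T_\zz(X)$ behaves like a Gaussian vector $Z$ independent of $Y$. The posterior $P_{X\mid Y=y}$ is then estimated by the law of $T^{-1}(y,Z)$. A normalizing flow (NF) is the case with no observation.

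The second requirement is enforced by a critic. In the variational framework of \citet{vina}, the population objective combines
\begin{equation}
\label{eq:loss}
L_\yy(T)=\EE\|T_\yy(X)-Y\|^2
\qquad\text{and}\qquad
L_\zz(T)=\sup_{g\in\calG}\big\{\EE\, g(Y,Z)-\EE\, f^*\big(g(Y,T_\zz(X))\big)\big\}.
\end{equation}
Here $\calG$ is the critic class and $f^*$ is the convex conjugate of the generator of an $f$-divergence $D_f$. Replacing $f^*$ by the identity gives an integral probability metric, such as the kernel maximum mean discrepancy with which INNs were first trained.

\citet[Theorem 3.1]{vina} bound the posterior error in the Wasserstein metric $W_1$. Their assumption \textbf{(INN1)} requires an exact model in a class of uniformly bi-Lipschitz maps. Their assumption \textbf{(INN4)} requires a small \emph{variational gap}, the largest amount by which $L_\zz$ underestimates the true divergence over the model class. For residual networks in a fixed dimension, they make the gap tend to zero by using growing balls in Gaussian reproducing kernel Hilbert spaces (RKHS).

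Whether such a guarantee is useful in high dimension depends on the following question.
\begin{quote}
\emph{If a model and the truth are both invertible and well conditioned, can a generic critic of moderate size detect that they are far apart?}
\end{quote}
There are reasons to expect that it can. The standard examples of generators that deceive their critics have small support or are built from pseudorandom generators \citep{arora,cllm}, and they are far from being well-conditioned bijections. Invertibility is the hypothesis under which small critics are known to suffice \citep{bai}. Finally, under the Gaussian measure a Lipschitz function is close to a polynomial whose degree does not depend on the dimension \citep[see][]{bizeul}. This suggests that boundedly many orders of moments should determine a well-conditioned flow up to a small error per coordinate.

We show that the answer is negative.

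\subsection{Overview of our contributions}

\paragraph{A pseudorandom flow.} Theorem~\ref{thm:main} gives a residual flow of constant depth, and hence constant condition number, whose output is concentrated near a set of arbitrarily small entropy per coordinate. Nevertheless the output looks Gaussian to every low-dimensional projection and, after a random rotation, to any bounded statistic chosen in advance. This is the sense in which we call it pseudorandom.

\paragraph{Failure of generic critics.} Theorem~\ref{thm:critics} gives inverse problems that satisfy \textbf{(INN1)} with a dimension-free constant, and a model with zero supervised loss whose posterior is wrong by $(\sqrt2-\eps)\sqrt d$ at every observation. No RKHS ball detects the error unless its radius is $\exp(\Omega(d^{1/3}))$. The same holds for one-hidden-layer critics of any width with bounded activations.

\paragraph{A statistical--computational gap.} Changing the loss does not help within the statistical query model. Theorem~\ref{thm:sq} gives a lower bound of $\exp(\Omega(d^{1/3}))$ for all algorithms in that model, whatever kind of distribution they output. Proposition~\ref{prop:easy} shows that the same problems can be solved from $O(d)$ samples. To our knowledge, this is the first superpolynomial lower bound for learning flows of constant condition number to constant accuracy per coordinate.

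\paragraph{A criterion for being a flow.} The main difficulty is to make a pseudorandom distribution the image of a Gaussian under a \emph{bijection} with bounded constants. Theorem~\ref{thm:embedding} does this for noisy versions of any sufficiently regular bi-Lipschitz embedding. Theorem~\ref{thm:example} provides such an embedding whose outputs have limited independence. It is a sparse code in which the parity of three bits is replaced by an operation on random isometries.

\subsection{Organization of the paper}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states the main theorem and its consequences, followed by the general criterion and the example from which it is derived. Appendix~\ref{app:background} lists the known results that we use. The proofs are in Appendices~\ref{app:embedding}--\ref{app:deferred}, and the technical lemmas are in Appendix~\ref{app:lemmas}.

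\section{Related Works}
\label{sec:related}

\paragraph{Invertible architectures:} \citet{ardizzone} showed that an INN with zero population loss samples the exact posterior. \citet{hagemann} and \citet{vina} made this quantitative, assuming that the loss controls total variation or an $f$-divergence. Our results measure the cost of that assumption. The expressive power of well-conditioned flows has been studied by \citet{koehler}, \citet{verine} and \citet{iske}. The last of these proves universality when the bi-Lipschitz constant may depend on the target and the accuracy. We need one constant for all dimensions.

\paragraph{Deceiving a critic:} \citet{arora} observed that critics of bounded capacity can be deceived by distributions of small support. The closest work to ours is by \citet{cllm}. Assuming that local pseudorandom generators exist, they construct ReLU generators that deceive all Lipschitz critics of polynomial size and are at Wasserstein distance $\Omega(1)$ from the target. The idea of converting a sparse pseudorandom construction into a continuous generator is theirs. Their generators have polynomial size but are not required to be invertible, and their Lipschitz constants are only polynomially bounded. Our statement concerns different classes of tests, is unconditional, and holds for bijections with constant distortion. In the positive direction, \citet{bai} show that an invertible network can be certified by critics that mirror its architecture. Our results show that invertibility and conditioning cannot replace such tailoring.

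\paragraph{Statistical query lower bounds:} The statistical query model is due to \citet{kearns} and was adapted to distributions by \citet{feldman}. The strategy of matching Gaussian moments and then hiding the coordinates by a rotation comes from \citet{dks}. \citet{cll} used it to prove a lower bound of $d^{\Omega(\log d/\log\log d)}$ for non-invertible ReLU generators. In these two works the hard distributions differ from a Gaussian in a single direction, so they are within $W_1$ distance $O(1)$ of it. Our passage from moments to total variation uses characteristic functions and added noise, in the spirit of \citet{hsieh}.

\paragraph{Tools:} Obtaining limited independence from unique neighbors in a sparse hypergraph is a standard idea in hashing and cryptography \citep{siegel,goldreich}. Moving one embedding to another inside a direct sum is a classical device in topology \citep[cf.][]{klee}. The velocity of an interpolation is a conditional expectation, as in flow matching \citep{albergo,lipman}. Bounding a transport map through the derivative of such a velocity is the method of \citet{kim} and \citet{mikulincer}, who follow the heat flow. We keep the noise level fixed and rotate the signal, so that the seed stays recoverable along the whole path.

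\section{Main Results}
\label{sec:main}

We write $\gamma_d$ for the standard Gaussian measure on $\R^d$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, while $\|\cdot\|_\op$ and $\|\cdot\|_*$ are the operator and nuclear norms.

\subsection{A pseudorandom flow}

Our models are invertible residual networks \citep{behrmann} with unrestricted Lipschitz branches.

\begin{definition}
$\Res(M)$ is the class of maps $(I+F_M)\circ\cdots\circ(I+F_1)$ of a Euclidean space to itself with $\Lip(F_j)\le 1/2$ for all $j$. Each such map $S$ is a homeomorphism with $\Lip(S),\Lip(S^{-1})\le J:=2^M$.
\end{definition}

For an orthogonal matrix $U$ and $S\in\Res(M)$, put $S_U=U\circ S\circ U^{-1}\in\Res(M)$. If $\mu=S_\#\gamma_d$, then $\mu_U:=(S_U)_\#\gamma_d$ is the rotation of $\mu$ by $U$. A random $U$ is always Haar distributed.

\begin{theorem}
\label{thm:main}
For every $\eps\in(0,1)$ there are constants $M$ and $c>0$ with the following property. For all sufficiently large $d$ there is a map $S\in\Res(M)$ on $\R^d$ such that, with $\mu=S_\#\gamma_d$ and $\zeta=\exp(-cd^{1/3})$, the following hold.
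\begin{itemize}
\item[(a)] \textbf{Collapse.} There is a set $\calC$ of at most $e^{\eps d}$ points on the sphere of radius $\sqrt d$ such that $\EE_{X\sim\mu}\,\dist(X,\calC)\le\eps\sqrt d$.
\item[(b)] \textbf{Separation.} We have $W_1(\mu,\gamma_d)\ge(\sqrt2-\eps)\sqrt d$ and $\TV(\mu,\gamma_d)\ge1-\zeta$. For every fixed probability measure $\nu$ on $\R^d$,
\[
\PP_U\big(W_1(\mu_U,\nu)\ge(1-\eps)\sqrt d\big)\ge1-\zeta .
\]
\item[(c)] \textbf{Gaussian marginals.} $\TV(A_\#\mu,A_\#\gamma_d)\le\zeta$ for every linear map $A$ of rank at most $cd^{1/3}$.
\item[(d)] \textbf{Gaussian statistics.} For every measurable map $\phi$ from $\R^d$ to the unit ball of a separable Hilbert space,
\[
\EE_U\Big\|\int\phi\,d\mu_U-\int\phi\,d\gamma_d\Big\|^2\le\zeta .
\]
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:proof-main}. It combines Theorems~\ref{thm:embedding} and~\ref{thm:example} below.

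\begin{remark}
The constants $\sqrt2$ and $1$ in (b) cannot be improved. By (a) and Gaussian concentration, a sample from $\mu$ has norm at most about $(1+\eps)\sqrt d$. So the independent coupling of $\mu$ and $\gamma_d$ costs about $\sqrt{2d}$, and the point mass at the origin is at distance about $\sqrt d$ from every $\mu_U$.
\end{remark}

\begin{remark}
It is easy to hide a rapidly oscillating perturbation from a critic, but such a perturbation is also small in $W_1$. Products of a one-dimensional law cannot give the theorem either, because a law on $\R$ whose first $k$ moments are Gaussian tends to the Gaussian in Wasserstein distance as $k\to\infty$. The structure in $\mu$ involves a growing number of coordinates at once.
\end{remark}

\subsection{Consequences for variational INNs}
\label{sec:consequences}

Fix $\eps$, and take $M,J,c,\zeta$ and $\mu$ from Theorem~\ref{thm:main}. The lower bounds already hold when the forward map is a coordinate projection.

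\begin{definition}
\label{def:problem}
Let $d_\yy\ge0$. In the inverse problem $\mathbf P_U$, the unknown is $X=(Y,X')$, where $Y\sim\gamma_{d_\yy}$ and $X'\sim\mu_U$ are independent, and the observation is $Y$. The latent variable is $Z\sim\gamma_d$.
\end{definition}

The posterior is $\delta_y\otimes\mu_U$, and $T^*(y,x')=(y,S_U^{-1}(x'))$ is an exact $J$-bi-Lipschitz model. Thus $\mathbf P_U$ satisfies \textbf{(INN1)} of \citet{vina} with a constant that does not depend on $d$, and all moments are finite. The case $d_\yy=0$ is that of NFs.

We consider two kinds of critic classes, each with a size parameter $b>0$.
\begin{itemize}
\item \textbf{(G1): Kernel critics.} $\calG$ is the ball of radius $b$ in a separable RKHS with a measurable kernel bounded by $1$. This includes the truncated Gaussian class of \citet[Definition 3.2]{vina}, for every bandwidth and truncation.
\item \textbf{(G2): Ridge critics.} $\calG$ consists of all finite sums $\sum_j a_jh_j(y,A_jz)$, where $\sum_j|a_j|\le b$, the $h_j$ are measurable with $|h_j|\le1$, and the $A_j$ are linear of rank at most $cd^{1/3}$. This includes one-hidden-layer networks of any width with bounded activations. It also includes bounded networks of any depth whose first layer has at most $cd^{1/3}$ units.
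\end{itemize}

\begin{theorem}
\label{thm:critics}
Let $\calG$ be of type \textbf{(G1)} or \textbf{(G2)}. With probability at least $1-\zeta^{1/2}$ over $U$, the model $T=I$ for the problem $\mathbf P_U$ satisfies
\[
L_\yy(T)=0,\qquad L_\zz(T)\le2b\,\zeta^{1/4},\qquad
W_1\big(P_{X\mid Y=y},P_{T^{-1}(y,Z)}\big)\ge(\sqrt2-\eps)\sqrt d\quad\text{for all }y .
\]
The bound on $L_\zz$ holds for every $f$-divergence and for the integral probability metric.
\end{theorem}

The proof is given in Appendix~\ref{app:proof-critics}.

\begin{remark}
Suppose that $\TV\le c_f\sqrt{D_f}$, as in \citet{vina}. For the class $\{I,T^*\}$ of only two models, the variational gap is then at least $(1-\zeta)^2/c_f^2-2b\zeta^{1/4}$. Making it small requires $b\ge\exp(\Omega(d^{1/3}))$. Their bound on the sampling error contains the term $b/\sqrt n$, so the guarantee is informative only for $n\ge\exp(\Omega(d^{1/3}))$ samples, whichever kernel is used. This does not conflict with consistency in a fixed dimension.
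\end{remark}

\begin{remark}
The roles of model and truth can be exchanged. Let the prior be standard Gaussian, so that $T^*=I$. The model $T(y,x')=(y,S_U(x'))$ then has the losses stated in Theorem~\ref{thm:critics}. Its posterior error is at least $(\sqrt2-\eps)\sqrt d/J$, because $S_U$ is $J$-Lipschitz.
\end{remark}

We next allow the learner to choose its tests adaptively. A \emph{statistical query algorithm} with tolerance $\tau$ accesses the data only by submitting functions $\phi$ with values in $[-1,1]$. An oracle answers each with some number within $\tau$ of $\EE\phi(X,Y)$. The algorithm may be randomized, and its computations between queries are unrestricted. The model covers gradient methods that use bounded per-sample gradients and tolerate errors of size $\tau$, whether the objective is a likelihood, a score matching loss or the saddle-point problem~\eqref{eq:loss}.

\begin{theorem}
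\label{thm:sq}
Consider a statistical query algorithm that makes at most $q$ queries of tolerance $\tau$ and outputs a Markov kernel $\widehat P(\cdot\mid y)$. There are an orthogonal $U$ and a valid oracle for $\mathbf P_U$ such that, with probability at least $1-\zeta-q\zeta/\tau^2$,
\[
\EE_Y\,W_1\big(P_{X\mid Y},\widehat P(\cdot\mid Y)\big)\ge(1-\eps)\sqrt d .
\]
\end{theorem}

Thus a smaller error requires $q/\tau^2\ge\exp(\Omega(d^{1/3}))$. The obstacle is not a lack of information.

\begin{proposition}
\label{prop:easy}
There is an absolute constant $C$ such that, for every $\delta\in(0,1)$ and $n\ge CJ^2\delta^{-2}\log(3/\delta)\,d$, some estimator $\widehat U$ based on $n$ samples from $\mathbf P_U$ satisfies $\EE\,W_1(\mu_{\widehat U},\mu_U)\le7\delta\sqrt d$ for all $U$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:proof-sq}. The estimator is itself variational, with a finite critic class built for this family.

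\subsection{Verifiable Sufficient Conditions for Being a Flow}
\label{sec:embedding}

From here on, all objects depend on a large integer $m$, and constants do not. A quantity is \emph{polynomial} if it is at most $m^C$, and \emph{negligible}, written $\negl$, if it is at most $e^{-cm}$, for all large $m$. An event holds \emph{with high probability} if its complement has negligible probability. We call a probability measure \emph{strongly log-concave} if its density is $e^{-\|s\|^2/2}$ times a log-concave function.

Let $\pi$ be a probability measure on a compact convex set $\calK\subset\R^{N_0}$, and let $G:\R^{N_0}\to\R^N$ be of class $C^2$. We measure the curvature of $G$ in the direction $w\in\R^N$ by the seminorm
\[
[w]=\sup\big\{|\langle w,\rmD^2G(s)[h,h]\rangle|:\ s\in\calK,\ \|h\|\le1\big\}.
\]

\begin{assumption}
\label{ass:embedding}
There is a constant $L\ge1$ such that the following hold.
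\begin{itemize}
\item \textbf{(E1): Seed.} $\pi$ is strongly log-concave. The dimensions $N_0,N$ and the supremum of $\|s\|+\|G(s)\|$ over $\calK$ are polynomial.
\item \textbf{(E2): Lipschitz bound.} $\|\rmD G(s)\|_\op\le L$ on $\calK$.
\item \textbf{(E3): Curvature.} $[w]\le L\|w\|$ for all $w$, and $[W]\le L$ with high probability for $W\sim\gamma_N$.
\item \textbf{(E4): Stable injectivity.} There is a Borel set $\calK_0\subset\calK$ with $\pi(\calK_0)\ge1-\negl$ such that
\[
\|s-s'\|\le L\|G(s)-G(s')\|+\negl\qquad\text{for all }s,s'\in\calK_0 .
\]
\end{itemize}
\end{assumption}

\begin{theorem}
\label{thm:embedding}
Suppose Assumption~\ref{ass:embedding} holds, and fix $0<\sigma\le1/(16L^3)$. Let $s\sim\pi$, $W_0\sim\gamma_{N_0}$ and $W\sim\gamma_N$ be independent. There is a constant $M=M(L,\sigma)$ such that, for all large $m$, the law of $(\sigma W_0,\ G(s)+\sigma W)$ is within negligible total variation distance of $S_\#\gamma_{N_0+N}$ for some $S\in\Res(M)$.
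\end{theorem}

The proof is given in Appendix~\ref{app:embedding}. We rotate the flat embedding $(s,0)$ into $(0,G(s))$ in the presence of noise. Conditions \textbf{(E3)} and \textbf{(E4)} make the conditional law of the seed a Lipschitz function of a typical noisy observation. The velocity of the path is therefore Lipschitz on a typical set, and Kirszbraun's theorem extends it to the whole space.

\subsection{An Example with Limited Independence}
\label{sec:example}

We now construct a map that satisfies Assumption~\ref{ass:embedding} and has far more outputs than inputs. It depends on two constant integers $K\ge4$ and $\Delta\ge1$. Put $p=Km$ and $\ell=1280p^2$.

\begin{definition}[Hypergraph]
\label{def:graph}
The vertex set $\calV$ has $3m$ elements. Each edge $e\in\calE$ is an ordered triple of distinct vertices, the first of which is its \emph{leader} $i(e)$. Every vertex leads $\Delta$ edges and belongs to $3\Delta$ edges. Every nonempty set of at most $k$ edges has a vertex that belongs to exactly one of them, where $k$ is an even integer with $c_\Delta m\le k\le m$.
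\end{definition}

Such hypergraphs exist by Lemma~\ref{lem:graph}. Let $\St(a,b)$ be the set of $a\times b$ matrices with orthonormal columns, and let $\Pi(A)=A(A^\top A)^{-1/2}$ be the polar factor of a matrix of full column rank. For $x\in\St(4q,q)$ and $y\in\St(4q,q')$ with $q'\le q/4$, define
\[
x\star y=\Pi(x^\top y)\in\St(q,q').
\]
Like the sum of two bits, $x\star y$ is uniformly distributed when either argument is uniform and the other is fixed (Lemma~\ref{lem:star}).

\begin{definition}[Gate]
\label{def:gate}
Each vertex $i$ carries a vector $\xi_i\in\R^\ell$, and each edge $e$ carries a fixed $\ell\times\ell$ orthogonal matrix $Q_e$. For $e=(i,j,j')$, arrange
\begin{itemize}
\item the coordinates of $\xi_j/\sqrt p$ into matrices $A_1\in\R^{64p\times16p}$ and $A_2\in\R^{64p\times4p}$,
\item the first $80p^2$ coordinates of $\xi_{j'}/\sqrt p$ into $A_3\in\R^{16p\times4p}$ and $A_4\in\R^{16p\times p}$,
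\item the first $16pm$ coordinates of $Q_e\xi_i/\sqrt p$ into $B\in\R^{16p\times m}$.
\end{itemize}
The output of the gate is
\begin{equation}
\label{eq:gate}
v_e=\big(\Pi(A_3)\star\Pi(A_4)\big)\star\Big(\big(\Pi(A_1)\star\Pi(A_2)\big)\star\Pi(B)\Big)\in\St(p,m).
\end{equation}
\end{definition}

\begin{definition}[Seed and output]
\label{def:seed}
The seed is $s=((\xi_i)_{i\in\calV},(R_e)_{e\in\calE})$, where each $R_e$ is an upper triangular $m\times m$ matrix. Under the law $\pi_0$ all coordinates of $s$ are independent. The $a$-th diagonal entry of $R_e$ has the distribution $\chi_{p-a+1}$, and all other coordinates are standard Gaussian. The output is
\[
G_0(s)=\big((\|\xi_i\|)_{i\in\calV},\ (v_eR_e)_{e\in\calE}\big).
\]
\end{definition}

\begin{theorem}
\label{theorem-example}\label{thm:example}
For every $K\ge4$ there is $\Delta_0(K)$ such that, for $\Delta\ge\Delta_0(K)$ and all large $m$, the matrices $Q_e$ can be chosen so that the following hold.
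\begin{itemize}
\item[(i)] Under $\pi_0$, any $k$ of the matrices $v_eR_e$ are independent standard Gaussian matrices. The whole family $(v_eR_e)_e$ is independent of $(\|\xi_i\|)_i$.
\item[(ii)] There is a pair $(\pi,G)$ that satisfies Assumption~\ref{ass:embedding} with $L=L(K,\Delta)$, and for which $\TV(G_\#\pi,(G_0)_\#\pi_0)$ is negligible.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:example}.

\begin{remark}
Matrices are used because of \textbf{(E3)}. With scalar gates, $[W]$ would behave like the largest coordinate of $W$, which is unbounded. With matrix gates it is controlled by normalized operator norms of Gaussian matrices, which are bounded outside an event of probability $e^{-cm}$. The total dimension is of order $m^3$, which explains the exponent $1/3$ in Theorem~\ref{thm:main}.
\end{remark}

\section{Conclusion}

Invertibility and a constant condition number do not stop a generative model from collapsing in a way that kernels, shallow critics and statistical queries all miss. Dimension-efficient guarantees for variational INNs and NFs with these critics must therefore use more than bi-Lipschitz realizability.

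The result has three limitations. The constant $M(\eps)$ is large and we have not estimated it, so we do not know whether a single residual block can be pseudorandom. The residual branches come from an extension theorem, and we give no bound on their size as neural networks, although $\mu$ can be sampled up to negligible error from the explicit formulas above. Finally, our lower bounds concern the stated classes of tests and not all polynomial-time algorithms.

\appendix

\section{Additional Background}
\label{app:background}

We use three classical results by name. \emph{Kirszbraun's theorem} extends a Lipschitz map from a subset of a Euclidean space into a Euclidean space without changing its constant. By the \emph{Brascamp--Lieb inequality}, a density equal to $e^{-\alpha\|s\|^2/2}$ times a log-concave function has covariance at most $I/\alpha$. By \emph{Gaussian concentration}, a $J$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with variance proxy $J^2$. We also need the following facts.

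\begin{fact}[\citealp{caffarelli}]
\label{fact:caffarelli}
Let $\nu$ have a smooth positive density with $\alpha I\preceq-\nabla^2\log\nu\preceq\beta I$, where $\alpha>0$. The optimal transport map from the standard Gaussian to $\nu$ is $\alpha^{-1/2}$-Lipschitz, and its inverse is $\beta^{1/2}$-Lipschitz. Both are gradients of convex functions.
\end{fact}

\begin{fact}[{\citealp{mccann}; \citealp[Section 9.4]{ags}}]
\label{fact:mccann}
Let $\pi$ be log-concave, and let $(s,s')$ be a $W_2$-optimal coupling of two measures. If $\nu_a$ is the law of $(1-a)s+as'$, then $a\mapsto\dkl(\nu_a\|\pi)$ is convex on $[0,1]$.
\end{fact}

\begin{fact}[\citealp{davidson}]
\label{fact:sv}
The singular values of a standard Gaussian $a\times b$ matrix, $a\ge b$, lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$.
\end{fact}

\begin{fact}[{Bartlett decomposition; \citealp[Section 3.2]{muirhead}}]
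\label{fact:bartlett}
If $v$ is uniform on $\St(p,m)$ and $R$ is an independent triangular matrix distributed as in Definition~\ref{def:seed}, then $vR$ is a standard Gaussian $p\times m$ matrix.
\end{fact}

\begin{fact}
\label{fact:sphere}
Let $\omega$ be uniform on the unit sphere of $\R^a$. Then $\PP(\omega_1>t)\le e^{-at^2/2}$ for $t\ge0$. For $q\le a-2$, the density of $(\omega_1,\dots,\omega_q)$ is at most $\pi^{-q/2}\Gamma(a/2)/\Gamma((a-q)/2)\le a^{q/2}$.
\end{fact}

\section{Proof of Theorem~\ref{thm:embedding}}
\label{app:embedding}

For $t\in[0,\pi/2]$, put
\[
H_t(s)=(s\cos t,\ G(s)\sin t),\qquad X_t=H_t(s)+\sigma(W_0,W).
\]
The target is the law of $X_{\pi/2}$. Let $p_t$ be the density of $X_t$. The conditional law of $s$ given $X_t=x$ is $\pi_{t,x}\propto\exp(-\|x-H_t(s)\|^2/2\sigma^2)\,\pi$. Differentiating the Gaussian mixture $p_t$ in $t$ gives
\begin{equation}
\label{eq:continuity}
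\partial_tp_t+\dv(p_tu_t)=0,\qquad\text{where}\quad u_t(x)=\int\partial_tH_t\,d\pi_{t,x}.
\end{equation}

Fix a polynomial $\Lambda\ge m+N_0+N$ that bounds $\|s\|+\|G(s)\|$ on $\calK$, and let $\rho=\Lambda^{-4}$. Extend $[\cdot]$ to $\R^{N_0+N}$ by ignoring the first $N_0$ coordinates. Until the last step we fix $t$ and drop it from the notation. All estimates are uniform in $t$.

\paragraph{A typical set.} Let $\eta$ be a negligible upper bound on $\PP(s\notin\calK_0\text{ or }[W]>L)$, and define
\[
\Omega=\Big\{x:\ \|x\|\le2\Lambda,\quad \pi_x\big(s\notin\calK_0\ \text{ or }\ [x-H(s)]>L\sigma\big)\le\sqrt\eta\Big\}.
\]
By Markov's inequality and Gaussian concentration, $X_t\in\Omega$ with high probability. Let $\Omega^+$ be the closed $2\rho$-neighborhood of $\Omega$. If $\|x'-x\|\le3\rho$ and $m$ is large, then $d\pi_{x'}/d\pi_x\le\exp(6\rho\Lambda/\sigma^2)\le2$, and $[x'-x]\le3L\rho\le L\sigma$ by \textbf{(E3)}. Hence
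\begin{equation}
\label{eq:typical}
\pi_x\big(s\notin\calK_0\ \text{ or }\ [x-H(s)]>2L\sigma\big)\le2\sqrt\eta\qquad\text{for all }x\in\Omega^+.
\end{equation}

\paragraph{Stability of the conditional law.} Let $x,x'\in\Omega^+$. Let $(s,s')$ be a $W_2$-optimal coupling of $\pi_x$ and $\pi_{x'}$, with interpolation $\nu_a$. By Fact~\ref{fact:mccann},
\[
\dkl(\nu_a\|\pi)+\dkl(\nu_{1-a}\|\pi)\le\dkl(\nu_0\|\pi)+\dkl(\nu_1\|\pi).
\]
Write $\varphi_x(s)=\|x-H(s)\|^2/2\sigma^2$. The measure $\nu_0=\pi_x$ minimizes $\nu\mapsto\dkl(\nu\|\pi)+\int\varphi_x\,d\nu$, and $\nu_1$ minimizes the same functional with $\varphi_{x'}$. Comparing them with $\nu_a$ and $\nu_{1-a}$ respectively, we obtain
\[
\int\varphi_x\,d(\nu_a-\nu_0)+\int\varphi_{x'}\,d(\nu_{1-a}-\nu_1)\ge0 .
\]
Divide by $a$ and let $a\to0$. With $r=x-H(s)$ and $r'=x'-H(s')$, this gives
\begin{equation}
\label{eq:monotone}
\EE\,\Xi\le0,\qquad\text{where}\quad\Xi=\langle r,\rmD H(s)(s'-s)\rangle+\langle r',\rmD H(s')(s-s')\rangle .
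\end{equation}
Let $h=H(s')-H(s)$, so that $r-r'=x-x'+h$. Taylor's formula on the convex set $\calK$ yields
\[
\Xi\ \ge\ \langle r-r',h\rangle-\tfrac12\big([r]+[r']\big)\|s-s'\|^2
\ \ge\ \tfrac12\|h\|^2-\tfrac12\|x-x'\|^2-\tfrac12\big([r]+[r']\big)\|s-s'\|^2 .
\]
By~\eqref{eq:typical}, outside an event of probability $4\sqrt\eta$ we have $s,s'\in\calK_0$ and $[r],[r']\le2L\sigma$. In that case \textbf{(E4)} gives
\[
\|h\|^2=\cos^2t\,\|s-s'\|^2+\sin^2t\,\|G(s)-G(s')\|^2\ge\frac{\|s-s'\|^2}{2L^2}-\negl ,
\]
and since $2L\sigma\le1/(8L^2)$,
\[
\Xi\ge\frac{\|s-s'\|^2}{8L^2}-\tfrac12\|x-x'\|^2-\negl .
\]
On the exceptional event, $|\Xi|$ and $\|s-s'\|$ are polynomial. So~\eqref{eq:monotone} implies $W_2(\pi_x,\pi_{x'})\le2L\|x-x'\|+\negl$. By \textbf{(E2)}, $\partial_tH_t$ is $L$-Lipschitz on $\calK$, and therefore
\begin{equation}
\label{eq:almost}
\|u(x)-u(x')\|\le2L^2\|x-x'\|+\negl\qquad\text{for all }x,x'\in\Omega^+ .
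\end{equation}

\paragraph{A globally Lipschitz velocity.} The first two derivatives of $u$ are joint cumulants of $\partial_tH$ and $H/\sigma^2$ under $\pi_x$. Their operator norms are thus at most $C\Lambda^2$ and $C\Lambda^3$ everywhere. If $x$ is within $\rho$ of $\Omega$ and $\omega$ is a unit vector, then~\eqref{eq:almost} gives, for large $m$,
\[
\|\rmD u(x)\omega\|\le\rho^{-1}\|u(x+\rho\omega)-u(x)\|+C\Lambda^3\rho\le3L^2 .
\]
Use this bound for pairs of points of $\Omega$ at distance at most $\rho$, and~\eqref{eq:almost} for the other pairs. It follows that $u$ is $3L^2$-Lipschitz on $\Omega$.

Extend $u|_\Omega$ by Kirszbraun's theorem and project the values onto the ball of radius $\Lambda$. We obtain a $3L^2$-Lipschitz field $\tilde u$, bounded by $\Lambda$, that equals $u$ on $\Omega$. The function $\dv(p(\tilde u-u))$ vanishes almost everywhere on $\Omega$. Since $\|\nabla\log p(x)\|\le(\Lambda+\|x\|)/\sigma^2$, elsewhere it is at most a polynomial times $(1+\|x\|)p(x)$ in absolute value. By~\eqref{eq:continuity} and the Cauchy--Schwarz inequality,
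\begin{equation}
\label{eq:defect}
\big\|\partial_tp_t+\dv(p_t\tilde u_t)\big\|_{L^1}\le\negl .
\end{equation}

\paragraph{Integrating the velocity.} The functions $p_t$, $\nabla p_t$ and $\partial_tp_t$ depend continuously on $t$ in $L^1$, and the fields $\tilde u_t$ are uniformly bounded and uniformly Lipschitz. So we may freeze $\tilde u_t$ on the intervals of a sufficiently fine partition of $[0,\pi/2]$ and still have~\eqref{eq:defect} for all $t$.

Let $\Phi_t$ be the flow of the resulting field. Over a time interval of length $a$, the flow has the form $I+F$ with $\Lip(F)\le e^{3L^2a}-1$. Hence $\Phi_{\pi/2}\in\Res(M_1)$ with $M_1=O(L^2)$.

For a smooth compactly supported $g$ with $|g|\le1$, the Lipschitz function $g_t=g\circ\Phi_t^{-1}$ satisfies $\partial_tg_t+\langle\tilde u_t,\nabla g_t\rangle=0$ almost everywhere. Therefore
\[
\frac{d}{dt}\int g_t\,p_t=\int g_t\big(\partial_tp_t+\dv(p_t\tilde u_t)\big).
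\]
Integrating in $t$, using~\eqref{eq:defect} and taking the supremum over $g$ shows that $\TV((\Phi_{\pi/2})_\#p_0,p_{\pi/2})$ is negligible. Finally, $p_0$ is the law of $(s+\sigma W_0,\sigma W)$. By Lemma~\ref{lem:res}, it is the image of $\gamma_{N_0+N}$ under a map in $\Res(M_2)$, with $M_2$ depending only on $\sigma$. Composing the two maps completes the proof. \qed

\section{Proof of Theorem~\ref{thm:example}}
\label{app:example}

\subsection{Limited independence}

Part (i) holds for every choice of the $Q_e$. Fix the vectors at two of the three vertices of an edge $e$, and let the third be Gaussian. The polar factor of a Gaussian matrix is uniform. Applying Lemma~\ref{lem:star} to the successive operations in~\eqref{eq:gate}, we see that $v_e$ is uniform on $\St(p,m)$ for almost all values of the two fixed vectors.

Let $\calF$ be a nonempty set of at most $k$ edges. Choose a vertex $i$ that belongs to exactly one edge $e\in\calF$. Given all $\xi_j$ with $j\ne i$, the matrix $v_e$ is uniform and the other outputs in $\calF$ are determined. So $v_e$ is independent of them. By induction, the matrices $(v_e)_{e\in\calF}$ are independent and uniform, and Fact~\ref{fact:bartlett} gives the first claim. The $v_e$ depend only on the directions $\xi_i/\|\xi_i\|$, which gives the second.

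\subsection{Smoothing, and verification of (E1)--(E3)}

Call $\xi=(\xi_i)_i$ \emph{regular} if $\|\xi_i\|\in[\sqrt\ell/2,2\sqrt\ell]$ for all $i$ and if, for every edge, the nine matrices to which $\Pi$ is applied in~\eqref{eq:gate} have all singular values in $[1/13,13]$. Call $R=(R_e)_e$ \emph{regular} if every $R_e$ has a positive diagonal and all singular values in $[\sqrt p/4,2\sqrt p]$. By Facts~\ref{fact:sv} and~\ref{fact:bartlett} and Lemma~\ref{lem:star}, both hold with high probability under $\pi_0$, for every choice of the $Q_e$.

Let $\calK$ be the set of seeds with $\|\xi_i\|\le2\sqrt\ell$, $\|R_e\|_\op\le2\sqrt p$ and nonnegative diagonals. It is compact and convex. Let $\pi$ be $\pi_0$ conditioned on $\calK$. This measure is strongly log-concave, because the $\chi$ distributions are.

Fix an odd $\psi\in C_c^\infty(\R)$ with $|\psi|\le1$ and $\psi=1$ on $[1/13,13]$. Let $\widetilde\Pi(A)$ be obtained by applying $\psi$ to the singular values of $A$. Define $\tilde v_e$ by~\eqref{eq:gate} with $\widetilde\Pi$ in place of all nine occurrences of $\Pi$. Fix also a smooth function $\psi_0$, constant near $0$, with $\psi_0(t)=t$ for $t\ge1/2$. Set
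\[
G(s)=\Big(\big(\sqrt\ell\,\psi_0(\|\xi_i\|/\sqrt\ell)\big)_{i},\ (\tilde v_eR_e)_e\Big).
\]
We have $G=G_0$ when $\xi$ is regular. Thus $\TV(G_\#\pi,(G_0)_\#\pi_0)$ is negligible, and \textbf{(E1)} holds.

For a direction $h$ in the seed space, let $h_e$ collect its components in $R_e$ and in the three vectors $\xi_i$, $i\in e$. The five input matrices of a gate are a linear function of those vectors with operator norm at most $p^{-1/2}$. By Lemma~\ref{lem:derivatives} and the product rule, on $\calK$ we have
\[
\|\rmD(\tilde v_eR_e)[h]\|\le C\|h_e\|,\qquad\|\rmD^2(\tilde v_eR_e)[h,h]\|_*\le Cp^{-1/2}\|h_e\|^2 .
\]
The smoothed norms have gradients bounded by $C$ and Hessians bounded by $C\ell^{-1/2}$. Since $\sum_e\|h_e\|^2\le3\Delta\|h\|^2$, we obtain \textbf{(E2)} and
\[
[w]\le C\Delta\Big(p^{-1/2}\max_e\|w_e\|_\op+\ell^{-1/2}\max_i|w_i|\Big).
\]
Together with Fact~\ref{fact:sv}, this gives \textbf{(E3)}.

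\subsection{Verification of (E4)}

Put $V_e(\xi)=\sqrt p\,\tilde v_e$. By Lemma~\ref{lem:derivatives}, $V_e$ is $L_0$-Lipschitz in each of its three vector arguments, for an absolute constant $L_0$. Because $\widetilde\Pi$ is odd, $V_e$ is odd in the vector of its leader and even in each of the other two. Let $\kappa=\kappa(K)$ be given by Lemma~\ref{lem:smallball}, and let $\alpha=\min\{1/20,\kappa/(8L_0)\}$. These constants do not depend on $\Delta$. For $u_i\in\R^\ell$, we write $u_i^\perp$ for its component orthogonal to $\xi_i$.

\paragraph{Choice of the rotations.} Take the $Q_e$ to be independent Haar matrices. Condition on $\xi$ and on the vectors $Q_e\xi_{i(e)}$. These determine whether $\xi$ is regular, and we assume that it is. The $Q_e$ remain conditionally independent.

Given a displacement $u=(u_i)_{i\in\calV}$, call the vertex $i$ \emph{silent} if $0<\|u_i\|\le8\sqrt\ell$, $\|u_i^\perp\|\ge\|u_i\|/4$, and
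\[
\min_\pm\|V_e(\xi+u)\pm V_e(\xi)\|\le\kappa\|u_i\|\qquad\text{for all $\Delta$ edges $e$ led by $i$.}
\]
Let $n(u)$ be the number of silent vertices. For fixed $u$, the vertices are silent independently, each with probability at most $e^{-\Delta m^2}$ by Lemma~\ref{lem:smallball}.

Let $\lambda$ range over the powers of $2$ in $[2^{-m},4\sqrt\ell]$. For each $\lambda$, fix a maximal $\alpha\lambda$-separated set $\calN_\lambda\subset\R^\ell$ that contains $0$. For $u\in\calN_\lambda^{\calV}$, put $\wt(u)=\sum_i\|u_i\|/(\alpha\lambda)$. At most $\wt(u)$ of the $u_i$ are nonzero, so $\EE e^{\Delta m^2n(u)}\le2^{\wt(u)}$. By Markov's inequality,
\[
\PP\big(\Delta m^2\,n(u)>7\ell\,\wt(u)\big)\le e^{-6\ell\,\wt(u)} .
\]
The set $\calN_\lambda$ has at most $(2t+1)^\ell\le e^{2t\ell}$ points of norm at most $t\alpha\lambda$. Consequently
\[
\sum_{u\ne0}e^{-6\ell\,\wt(u)}\le\Big(1+\sum_{t\ge1}e^{2(t+1)\ell-6t\ell}\Big)^{3m}-1\le(1+2e^{-2\ell})^{3m}-1 ,
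\]
which is negligible. There are $O(m)$ values of $\lambda$. Thus, with high probability,
\begin{equation}
\label{eq:silent}
n(u)\le\frac{C_K}{\Delta}\,\wt(u)\qquad\text{for all $\lambda$ and all }u\in\calN_\lambda^\calV,\qquad\text{where } C_K=\frac{7\ell}{m^2}=8960K^2 .
\end{equation}

Call $\xi$ \emph{good} if it is regular and~\eqref{eq:silent} holds. By Fubini's theorem we can fix the $Q_e$ so that $\xi$ is good with high probability. Let $\calK_0$ be the set of seeds with $\xi$ good and $R$ regular, and set $\Delta_0=32C_K/\alpha^2$.

\paragraph{Recovering the vectors up to sign.} Let $\xi$ be good and $\xi'$ regular, and put
\[
\Gamma^2=\sum_i\big(\|\xi_i\|-\|\xi_i'\|\big)^2+\sum_e\|V_e(\xi)-V_e(\xi')\|^2 .
\]
Choose $\xi_i''=\pm\xi_i'$ with $\langle\xi_i'',\xi_i\rangle\ge0$. Let $y=\xi''-\xi$ and $\delta_i=\|y_i\|\le4\sqrt\ell$. The component of $\xi_i''$ along $\xi_i$ is nonnegative, so it differs from $\|\xi_i'\|$ by at most $\|y_i^\perp\|$. Hence
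\begin{equation}
\label{eq:perp}
\delta_i\le\big|\|\xi_i\|-\|\xi'_i\|\big|+2\|y_i^\perp\| .
\end{equation}
Call $i$ \emph{hidden} if
\[
\delta_i\ge2^{-m},\qquad\big|\|\xi_i\|-\|\xi_i'\|\big|<\delta_i/4,\qquad\|V_e(\xi)-V_e(\xi')\|<\kappa\delta_i/8\ \text{ for all $e$ led by $i$.}
\]
The vertices that are not hidden contribute at most $3m4^{-m}+C\Gamma^2$ to $\|y\|^2$.

For each $\lambda$, round $y$ to $u^\lambda\in\calN_\lambda^\calV$ as follows. Put $u_j^\lambda=0$ if $\delta_j<\alpha\lambda$, and otherwise let $u_j^\lambda$ be a point of $\calN_\lambda$ nearest to $y_j$. Then $\|u_j^\lambda-y_j\|\le\alpha\lambda$ and $\|u_j^\lambda\|\le2\delta_j$ for all $j$.

We claim that a hidden vertex $i$ with $\delta_i\in[\lambda,2\lambda)$ is silent for $u=u^\lambda$. Indeed, $\|u_i\|\in[0.95\,\delta_i,1.05\,\delta_i]$, and~\eqref{eq:perp} gives $\|u_i^\perp\|\ge(3/8-1/20)\delta_i\ge\|u_i\|/4$. For an edge $e$ led by $i$ we have $V_e(\xi'')=\pm V_e(\xi')$, so
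\[
\min_\pm\|V_e(\xi+u)\pm V_e(\xi)\|\le3L_0\alpha\lambda+\kappa\delta_i/8\le\kappa\delta_i/2\le\kappa\|u_i\| .
\]
This proves the claim. Now~\eqref{eq:silent} gives
\[
\sum_{i\text{ hidden}}\delta_i^2
\le\sum_\lambda4\lambda^2\,\frac{C_K}{\Delta}\sum_{j:\,\delta_j\ge\alpha\lambda}\frac{2\delta_j}{\alpha\lambda}
=\frac{8C_K}{\alpha\Delta}\sum_j\delta_j\sum_{\lambda\le\delta_j/\alpha}\lambda
\le\frac{16C_K}{\alpha^2\Delta}\|y\|^2\le\frac12\|y\|^2 .
\]
We conclude that $\|y\|\le C\Gamma+\negl$. From here on, constants may depend on $\Delta$.

\paragraph{Recovering the signs.} If $\xi_i''=-\xi_i'$ and $e$ is led by $i$, then $\|V_e(\xi'')-V_e(\xi')\|=2\sqrt{pm}$, while $\|\xi_i''-\xi_i'\|\le4\sqrt\ell\le C\sqrt{pm}$. Therefore
\[
\|\xi''-\xi'\|^2\le C\sum_e\|V_e(\xi'')-V_e(\xi')\|^2\le C\big(\|y\|^2+\Gamma^2\big),
\]
and so
\begin{equation}
\label{eq:xi}
\|\xi-\xi'\|\le C\Gamma+\negl .
\end{equation}

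\paragraph{Separating the two factors.} Let $s,s'\in\calK_0$, and consider one edge with outputs $x=vR$ and $x'=v'R'$. The matrix $R$ is the Cholesky factor of $\Sigma=x^\top x$, and $\|\Sigma-\Sigma'\|\le4\sqrt p\,\|x-x'\|$. Along the segment from $\Sigma$ to $\Sigma'$, all eigenvalues stay in $[p/16,4p]$.

Differentiating $\Sigma=R^\top R$ along this segment gives $R^{-\top}\dot\Sigma R^{-1}=A+A^\top$, where $A=\dot RR^{-1}$ is upper triangular. Since $\|A\|\le\|A+A^\top\|$, we get $\|\dot R\|\le\|R\|_\op\|R^{-1}\|_\op^2\|\dot\Sigma\|\le32p^{-1/2}\|\dot\Sigma\|$. Hence $\|R-R'\|\le128\|x-x'\|$, and
\[
\sqrt p\,\|v-v'\|\le4\|(v-v')R\|\le4\big(\|x-x'\|+\|R-R'\|\big)\le516\|x-x'\| .
\]
Summing over the edges, $\Gamma^2+\sum_e\|R_e-R_e'\|^2\le C\|G(s)-G(s')\|^2$. With~\eqref{eq:xi}, this is \textbf{(E4)}. \qed

\section{Deferred Proofs from Section~\ref{sec:main}}
\label{app:deferred}

\subsection{Proof of Theorem~\ref{thm:main}}
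\label{app:proof-main}

Put $\eps_0=\eps/4$. We choose first $K$ large, then $\Delta\ge\Delta_0(K)$ large, and then $\sigma\le1/(16L^3)$ small, all depending only on $\eps$. The remaining requirements appear in the proof of (a).

\paragraph{The flow.} The construction has $N_0=3m\ell+3\Delta m^2(m+1)/2$ inputs and $N=3m+N_\calE$ outputs, where $N_\calE=3\Delta Km^3$ is the total size of the output matrices. Given $d$, let $m$ be the largest integer with $N_0+N\le d$, and let $d_0=d-N_\calE$. Then $m\asymp d^{1/3}$, and
\begin{equation}
\label{eq:d0}
\frac{d_0}{N_\calE}\longrightarrow\frac{1280K}{\Delta}+\frac1{2K}\qquad\text{as }d\to\infty .
\end{equation}

Apply Theorem~\ref{thm:embedding} to the pair $(\pi,G)$ of Theorem~\ref{thm:example}, and follow the resulting map by three coordinatewise operations. Divide the first $N_0$ coordinates by $\sigma$. Send each coordinate $\|\xi_i\|+\sigma W_i$ to a standard Gaussian by the increasing transport map. Divide the matrix coordinates by $\sqrt{1+\sigma^2}$. Act as the identity on the remaining $d-N_0-N$ coordinates.

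By Lemma~\ref{lem:res}, the result is a map $S\in\Res(M)$ with $M=M(\eps)$. The measure $\mu=S_\#\gamma_d$ is within negligible total variation distance of the law $\bar\mu$ of
\begin{equation}
\label{eq:ideal}
X=\big(X_0,(X_e)_{e\in\calE}\big),\qquad X_e=\frac{v_eR_e+\sigma W_e}{\sqrt{1+\sigma^2}},
\end{equation}
where $s\sim\pi_0$, and $X_0\sim\gamma_{d_0}$ is independent of the matrices $X_e$. Any $k$ of the $X_e$ are independent standard Gaussian matrices, and $k\asymp m$. Since negligible quantities are at most $\exp(-cd^{1/3})$, it suffices to prove the claims with negligible errors.

\paragraph{Proof of (a).} For $p-m<j\le p$ we have $\EE(\chi_j-\sqrt p)^2\le\EE(\chi_j^2-p)^2/p\le2+m/4$. So $\EE\|R_e-\sqrt pI\|^2\le m^2$ for large $m$, and by Gaussian concentration $\|R_e-\sqrt pI\|\le2m$ for all $e$ with high probability. With high probability we also have that $\xi$ and $R$ are regular, $\|X_0\|\le2\sqrt{d_0}$ and $\|(W_e)_e\|\le2\sqrt d$. Then $\bar X(\xi)=(0,(V_e(\xi))_e)$ has norm $\sqrt{N_\calE}$, and
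\[
\|X-\bar X(\xi)\|\le2\sqrt{d_0}+\big(2K^{-1/2}+4\sigma\big)\sqrt d .
\]

The map $\bar X$ is $3L_0\sqrt\Delta$-Lipschitz, and the regular $\xi$ lie in a ball of radius $2\sqrt{3m\ell}$ in $\R^{3m\ell}$. The product of these two numbers is at most $6L_0\sqrt{1280Kd}$. Hence $\{\bar X(\xi):\xi\text{ regular}\}$ contains an $\eps_0\sqrt d/4$-net with at most $(C\sqrt K/\eps_0)^{3m\ell}$ points, where $C$ is absolute. Since $3m\ell\le1280Kd/\Delta$, this is at most $e^{\eps_0^2d}$ when $\Delta$ is large.

Let $\calC$ be this net rescaled to the sphere of radius $\sqrt d$. The rescaling moves each point by at most $\sqrt{d_0}$. By~\eqref{eq:d0}, for suitable $K,\Delta,\sigma$ we have
\begin{equation}
\label{eq:collapse}
\dist(X,\calC)\le\eps_0\sqrt d/2
\end{equation}
with high probability under $\bar\mu$, and hence under $\mu$. The function $\dist(S(\cdot),\calC)$ is $J$-Lipschitz, so its mean exceeds its median by at most $J$. Thus $\EE_\mu\dist(X,\calC)\le\eps_0\sqrt d$ for large $d$.

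\paragraph{Proof of (b).} Fix $x\in\R^d$. By Fact~\ref{fact:sphere} and a union bound, with probability at least $1-e^{-\eps_0^2d}$ we have $\langle x,Ux'\rangle\le2\eps_0\|x\|\sqrt d$ for all $x'\in\calC$. In that case
\begin{equation}
\label{eq:far}
\dist(x,U\calC)^2\ge(1-2\eps_0)(\|x\|^2+d).
\end{equation}
Since $\dist(\cdot,U\calC)$ is $1$-Lipschitz, $W_1(\mu_U,\nu)\ge\int\dist(x,U\calC)\,d\nu(x)-\eps_0\sqrt d$ for every $\nu$.

By rotation invariance, \eqref{eq:far} with $U=I$ holds outside a set of Gaussian measure $e^{-\eps_0^2d}$. Therefore
\[
W_1(\mu,\gamma_d)\ge\big(\sqrt2(1-2\eps_0)-\eps_0-o(1)\big)\sqrt d\ge(\sqrt2-\eps)\sqrt d .
\]
The events~\eqref{eq:collapse} and~\eqref{eq:far} are disjoint, which gives the bound on total variation. For general $\nu$, Markov's inequality shows that with probability at least $1-e^{-\eps_0^2d/2}$ over $U$, the points that violate~\eqref{eq:far} have $\nu$-measure at most $e^{-\eps_0^2d/2}$. Then $W_1(\mu_U,\nu)\ge(1-3\eps_0-o(1))\sqrt d\ge(1-\eps)\sqrt d$.

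\paragraph{Proof of (c).} Let $\delta(\theta)$ be the absolute difference between the characteristic functions of $\bar\mu$ and $\gamma_d$ at $\theta\in\R^d$. The two measures have the same moments up to the even order $k$. By Taylor's formula,
\[
\delta(\theta)\le2\|\theta\|^k\frac{(k-1)!!}{k!}\le2\big(e\|\theta\|^2/k\big)^{k/2}.
\]
Both measures are convolutions with the Gaussian of covariance $\sigma^2(1+\sigma^2)^{-1}I$, so also $\delta(\theta)\le2e^{-\sigma^2\|\theta\|^2/4}$. Use the first bound for $\|\theta\|^2\le k/e^3$ and the second otherwise. This gives $\delta(\theta)\le2e^{-ck-c\|\theta\|^2}$ for all $\theta$.

By Fourier inversion, the orthogonal projections of the two measures onto any subspace of dimension $r$ have densities that differ by at most $\beta=C^re^{-ck}$. If $\varphi$ denotes the Gaussian density on this subspace, their total variation distance is at most
\[
\int\min\{\beta,\varphi\}\le\sqrt\beta\int\sqrt\varphi\le C^re^{-ck/2}.
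\]
This is negligible when $r$ is at most a small multiple of $m$. A linear map of rank $r$ factors through such a projection.

\paragraph{Proof of (d).} Let $X,X'$ be independent with law $\bar\mu$. Their $2\times2$ Gram matrix is $\Gamma_0+\sum_e\Gamma_e$, where $\Gamma_0$ and $\Gamma_e$ are the Gram matrices of the corresponding blocks in~\eqref{eq:ideal}. We compare it with the Wishart matrix obtained when all blocks are independent.

Let $\Theta$ be a symmetric $2\times2$ matrix. The variable $\sum_e\tr(\Theta(\Gamma_e-\EE\Gamma_e))$ has the same first $k$ moments in both cases. In the independent case it is a combination of two centered $\chi^2_{N_\calE}$ variables, so its $L^k$ norm is at most $C\|\Theta\|\sqrt{dk}$. The two characteristic functions of $\sum_e\Gamma_e$ therefore differ by at most $2(C\|\Theta\|\sqrt{d/k})^k$. This is at most $2e^{-k}$ when $\|\Theta\|^2\le c_1k/d$, for a small constant $c_1$.

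The independent summand $\Gamma_0$ has characteristic function $\det(I-2i\Theta)^{-d_0/2}$, of modulus at most $(1+4\|\Theta\|^2)^{-d_0/4}$. By~\eqref{eq:d0} we have $d_0\ge cd$. So for $\|\Theta\|^2>c_1k/d$ this modulus is at most $e^{-ck}(1+4\|\Theta\|^2)^{-2}$.

Combining the two ranges, the characteristic functions of the full Gram matrices differ by a negligible amount in $L^1(\R^3)$. Hence their densities differ by a negligible amount uniformly. The Wishart matrix lies with high probability in a box of volume $O(d^3)$, so the two laws are at negligible total variation distance.

Two pairs of vectors with the same Gram matrix differ by an orthogonal map. Thus the law of $(UX,UX')$ is obtained from that of the Gram matrix by a fixed Markov kernel, which sends the Wishart law to $\gamma_d\otimes\gamma_d$. Replacing $\bar\mu$ by $\mu$, we conclude that
\[
\TV\big(\EE_U[\mu_U\otimes\mu_U],\ \gamma_d\otimes\gamma_d\big)\le\negl .
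\]
Let $\bar\phi=\phi-\int\phi\,d\gamma_d$. The left side of (d) is the integral of $\langle\bar\phi(x),\bar\phi(x')\rangle$ against $\EE_U[\mu_U\otimes\mu_U]$. This function is bounded by $4$ and has integral zero against $\gamma_d\otimes\gamma_d$, which proves (d). \qed

\subsection{Proof of Theorem~\ref{thm:critics}}
\label{app:proof-critics}

For $T=I$ we have $T_\yy(X)=Y$, and the estimated posterior is $\delta_y\otimes\gamma_d$. The first and third claims follow from Theorem~\ref{thm:main}(b). Since $f(1)=0$, we have $f^*(t)\ge t$, and hence
\[
L_\zz(T)\le\sup_{g\in\calG}\big|\EE g(Y,Z)-\EE g(Y,X')\big| .
\]
For \textbf{(G1)} with kernel $\mathsf k$, the right side equals $b\,\|\int\phi\,d\mu_U-\int\phi\,d\gamma_d\|$, where $\phi(z)=\EE\,\mathsf k((Y,z),\cdot)$ takes values in the unit ball of the RKHS. By Theorem~\ref{thm:main}(d) and Markov's inequality, it exceeds $b\zeta^{1/4}$ with probability at most $\zeta^{1/2}$. For \textbf{(G2)}, it is at most $2b\zeta$ for every $U$, by Theorem~\ref{thm:main}(c) applied to the maps $A_jU$. \qed

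\subsection{Proofs of Theorem~\ref{thm:sq} and Proposition~\ref{prop:easy}}
\label{app:proof-sq}

\paragraph{The lower bound.} Let the oracle answer a query with its mean under the standard Gaussian prior whenever this answer is valid, and with the true mean otherwise. Fix the internal randomness of the algorithm, and consider the run in which every answer is the Gaussian mean. Its queries and its output $\widehat P$ do not depend on $U$.

Integrate each query over $Y$ and apply Theorem~\ref{thm:main}(d) and Markov's inequality. For random $U$, the actual run coincides with this one with probability at least $1-q\zeta/\tau^2$.

Let $\nu$ be the marginal of $\EE_Y\widehat P(\cdot\mid Y)$ on the last $d$ coordinates. The metric $W_1$ is convex and decreases under projections, so $\EE_YW_1(P_{X\mid Y},\widehat P(\cdot\mid Y))\ge W_1(\mu_U,\nu)$. By Theorem~\ref{thm:main}(b), this is at least $(1-\eps)\sqrt d$ with probability at least $1-\zeta$. Averaging over the internal randomness and then fixing a suitable $U$ proves the theorem. \qed

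\paragraph{The estimator.} We use the minimum distance method of \citet{yatracos}. Let $\mathcal U$ be a $\delta$-net of the orthogonal group in operator norm, with $|\mathcal U|\le(3/\delta)^{d^2}$. Let $\calG$ contain, for each pair $V,V'\in\mathcal U$, a $1$-Lipschitz function that attains $W_1(\mu_V,\mu_{V'})$. With $\mu_n$ the empirical law of the samples of $X'$, let $\widehat U$ minimize
\[
\widehat L(V)=\max_{g\in\calG}\Big|\int g\,d\mu_n-\int g\,d\mu_V\Big|\qquad\text{over }V\in\mathcal U .
\]
Let $V\in\mathcal U$ be closest to $U$. By Theorem~\ref{thm:main}(a), $\EE_\mu\|X\|\le2\sqrt d$, so $W_1(\mu_V,\mu_U)\le2\delta\sqrt d$. Moreover,
\[
W_1(\mu_{\widehat U},\mu_V)\le\widehat L(\widehat U)+\widehat L(V)\le2\widehat L(V)\le2\widehat L(U)+4\delta\sqrt d .
\]
Each $g\circ S_U$ is $J$-Lipschitz, so Gaussian concentration gives $\EE\widehat L(U)\le J\sqrt{2\log(2|\mathcal U|^2)/n}$. For the stated $n$ this is at most $\delta\sqrt d/2$, and the triangle inequality completes the proof. \qed

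\section{Details of Technical Lemmas}
\label{app:lemmas}

\subsection{Monotone Maps Are Residual Flows}

\begin{lemma}
\label{lem:res}
A Lipschitz and strongly monotone map $A$ belongs to $\Res(M)$, with $M$ depending only on its two constants. If $s$ is strongly log-concave and $W$ is an independent standard Gaussian vector, then the optimal transport maps in both directions between the standard Gaussian and the law of $s+\sigma W$ belong to $\Res(M)$ with $M=M(\sigma)$.
\end{lemma}

\begin{proof}
The maps $A_t=(1-t)I+tA$ are uniformly strongly monotone, so they are bijections with uniformly Lipschitz inverses. We have $A_{t+a}\circ A_t^{-1}=I+a(A-I)\circ A_t^{-1}$, and the last term is $1/2$-Lipschitz for a small constant $a$. This proves the first claim.

The density $\nu$ of $s+\sigma W$ satisfies $-\nabla^2\log\nu(x)=\sigma^{-2}I-\sigma^{-4}\mathrm{Cov}(s\mid s+\sigma W=x)$. By the Brascamp--Lieb inequality, this matrix lies between $(1+\sigma^2)^{-1}I$ and $\sigma^{-2}I$. Now use Fact~\ref{fact:caffarelli}, noting that the gradient of a convex function is strongly monotone when its inverse is Lipschitz.
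\end{proof}

\subsection{The Hypergraph}

\begin{lemma}
\label{lem:graph}
For every $\Delta$ and all large $m$, a hypergraph as in Definition~\ref{def:graph} exists.
\end{lemma}

\begin{proof}
Let $\calV=\mathbb Z_3\times[m]$. For $(g,a,t)\in\mathbb Z_3\times[m]\times[\Delta]$, take the edge
\[
\big((g,a),\ (g+1,\tau_{g,t}(a)),\ (g+2,\tau'_{g,t}(a))\big),
\]
where the $\tau_{g,t}$ and $\tau'_{g,t}$ are independent uniform permutations of $[m]$. The degrees are as required.

Fix a set of $f\le m/6$ edges with $h$ distinct leaders. If no vertex belongs to exactly one of them, they cover at most $3f/2$ vertices. Reveal their $2f$ non-leading entries one at a time. At least $f/2+h$ of these must coincide with a leader or an earlier entry, and each does so with conditional probability at most $3f/(m-f)\le6f/m$. So the event has probability at most $4^f(6f/m)^{f/2+h}$.

There are at most $(3em/h)^h2^{\Delta h}$ sets with $h$ leaders. Using $h\le f$ and $(f/h)^h\le e^f$, the total probability for a given $f$ is at most $(C_\Delta f/m)^{f/2}$. The sum over $1\le f\le m/(9C_\Delta)$ is less than $1$.
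\end{proof}

\subsection{The Operation $\star$ and Its Derivatives}

\begin{lemma}
\label{lem:star}
Let $x\in\St(4q,q)$ and $y\in\St(4q,q')$ with $q'\le q/4$. Suppose one of them is fixed and the other is uniform. Then $x\star y$ is almost surely defined and is uniform on $\St(q,q')$. The singular values of $x^\top y$ lie in $[1/12,1]$ with probability at least $1-4e^{-q/32}$.
\end{lemma}

\begin{proof}
In both cases $x^\top y$ has the law of a $q\times q'$ corner of a Haar orthogonal matrix of size $4q$. This law is invariant under left multiplication by orthogonal matrices, so the polar factor is uniform. The corner can be written as $g_1(g^\top g)^{-1/2}$, where $g$ is a Gaussian $4q\times q'$ matrix and $g_1$ consists of its first $q$ rows. It has full rank almost surely. Fact~\ref{fact:sv} with $t=\sqrt q/4$ bounds the least singular value of $g_1$ below by $\sqrt q/4$, and $\|g\|_\op$ above by $3\sqrt q$.
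\end{proof}

\begin{lemma}
\label{lem:derivatives}
As a function $F$ of the five matrices $(A_1,\dots,A_4,B)$, the smoothed gate $\tilde v_e$ satisfies everywhere
\begin{equation}
\label{eq:tame}
\|F\|_\op\le1,\qquad\|\rmD F[h]\|\le C\|h\|,\qquad\|\rmD^2F[h,h]\|_*\le C\|h\|^2,
\end{equation}
with an absolute constant $C$.
\end{lemma}

\begin{proof}
Since $\psi$ is odd, $\widetilde\Pi(A)$ is the upper right block of $\psi(\hat A)$, where $\hat A=\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. Write $\psi(\hat A)=\int\hat\psi(t)e^{it\hat A}\,dt$ with a rapidly decreasing function $\hat\psi$.

By Duhamel's formula, the derivative of $e^{it\hat A}$ in a symmetric direction $h$ is $it$ times an average of matrices $U_1hU_2$ with $U_j$ unitary. The second derivative is $-t^2$ times an average of matrices $U_1hU_2hU_3$. Recall that $\|A A'\|_*\le\|A\|\,\|A'\|$. It follows that $\widetilde\Pi$ satisfies~\eqref{eq:tame}, and also that $\|\rmD\widetilde\Pi[h]\|_*\le C\|h\|_*$.

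If $F_1$ and $F_2$ satisfy~\eqref{eq:tame}, then so does $F=F_1^\top F_2$, by the product rule. So does $\widetilde\Pi\circ F$, because its second derivative is $\rmD^2\widetilde\Pi[\rmD F[h],\rmD F[h]]+\rmD\widetilde\Pi[\rmD^2F[h,h]]$. The gate is built by four such steps.
\end{proof}

\subsection{A Small-Ball Estimate at Every Scale}

\begin{lemma}
\label{lem:smallball}
There is $\kappa>0$, depending only on $K$, such that the following holds for large $m$. Let $e$ be an edge with leader $i$, and let $Q_e$ be Haar distributed. Condition on $\xi$ and on all the vectors $Q_{e'}\xi_{i(e')}$, and suppose that $\xi$ is regular. Let $u$ be a fixed displacement with $0<\|u_i\|\le8\sqrt\ell$ and $\|u_i^\perp\|\ge\|u_i\|/4$. Then
\[
\PP\Big(\min_\pm\|V_e(\xi+u)\pm V_e(\xi)\|\le\kappa\|u_i\|\Big)\le e^{-m^2}.
\]
\end{lemma}

\begin{proof}
Constants in this proof depend only on $K$. Put $\delta=\|u_i\|$ and $n_B=16pm$. Let $E:\R^\ell\to\R^{16p\times m}$ extract the first $n_B$ coordinates, and let $\bar B=EQ_e\xi_i$. By regularity, $\|\bar B\|_\op\le13\sqrt p$ and $\|\bar B\|\le13\sqrt{pm}\le\|\xi_i\|/2$.

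Fix the other two arguments of $V_e$ at their displaced values. Then $V_e(\xi+u)=\Psi(\bar B+EQ_eu_i)$ for a deterministic map $\Psi$. From~\eqref{eq:gate},
\begin{equation}
\label{eq:equivariance}
\Psi(B'O)=\Psi(B')O\qquad\text{for all $B'$ and all orthogonal }O\in\R^{m\times m}.
\end{equation}
Let $V$ be either of $\pm V_e(\xi)$, so that $V^\top V=pI$. We must bound the probability that $\bar B+EQ_eu_i$ belongs to
\[
\calB=\{B':\ \|B'-\bar B\|\le\delta,\ \|\Psi(B')-V\|\le\kappa\delta\}.
\]

\emph{The density.} Conditionally, $Q_eu_i$ is a fixed vector plus $\|u_i^\perp\|\omega$, where $\omega$ is uniform on the unit sphere of $(Q_e\xi_i)^\perp$. The restriction of $E$ to this hyperplane has all singular values equal to $1$, except one that equals $(1-\|\bar B\|^2/\|\xi_i\|^2)^{1/2}\ge1/2$. By Fact~\ref{fact:sphere}, the density of $EQ_eu_i$ is at most $2(4\sqrt\ell/\delta)^{n_B}\le(Cm/\delta)^{n_B}$.

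\emph{Many small rotations.} Let $\theta=\delta/(32\sqrt\ell)\le1/4$, and consider the skew-symmetric $m\times m$ matrices $A$ with $\|A\|_\op\le\theta$. With probability at least $1/2$, a Gaussian skew-symmetric matrix has operator norm at most $C/\sqrt m$ times its Frobenius norm. So this set contains half the volume of the Frobenius ball of radius $c\theta\sqrt m$. By comparing volumes, it contains
\[
r\ge\tfrac12(c/\kappa)^{m(m-1)/2}
\]
matrices at pairwise distances greater than $4\kappa\delta/\sqrt p$. On this set, $\|e^A-e^{A'}\|\ge(2-e^\theta)\|A-A'\|\ge\|A-A'\|/2$ and $\|e^A-I\|\le\theta\sqrt m\le\delta/\sqrt p$. Their exponentials $O_1,\dots,O_r$ are therefore orthogonal matrices with
\[
\|O_a-I\|\le\delta/\sqrt p,\qquad\|O_a-O_{a'}\|>2\kappa\delta/\sqrt p\quad(a\ne a').
\]

\emph{The volume.} The sets $\calB O_a$ have the same volume as $\calB$, and they lie in the ball of radius $14\delta$ around $\bar B$. They are disjoint. Indeed, by~\eqref{eq:equivariance}, a common point of $\calB O_a$ and $\calB O_{a'}$ would give $\sqrt p\,\|O_a-O_{a'}\|=\|VO_a-VO_{a'}\|\le2\kappa\delta$. Hence $\mathrm{vol}(\calB)\le(C\delta/m)^{n_B}/r$.

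Multiply this by the bound on the density, and add the two choices of sign. The probability is at most $C^{m^2}(\kappa/c)^{m(m-1)/2}$, which is at most $e^{-m^2}$ when $\kappa$ is small enough.
\end{proof}

\end{document}
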